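# Dual Averaging Loses Its Star: Tight $T^{-1/3}$ Bounds for Gradient-Span Proximal Methods on Star-Convex Composite Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous dual-averaging algorithm ASYNCADA minimizes $f+\phi$ at rate $T^{-1/2}$ if $f$ is convex, or if $f$ is star-convex and the convex regularizer $\phi$ is absent. We determine how far this extends to star-convex $f+\phi$, with stochastic gradients and a bounded domain. ASYNCADA itself can have error $\Omega(1/\log T)$. Moreover, every method whose iterates are Euclidean proximal points of linear combinations of past gradients has error $\Omega(T^{-1/3})$ in dimension $O(T^2)$. This holds for arbitrary signed, data-dependent coefficients, and even when $f+\phi$ is convex. A lock-free algorithm, LEAKYADA, matches the bound under the sparsity condition of ASYNCADA. For Euclidean methods that only average and may store $K$ centers, the optimal high-dimensional rate without sparsity is $\Theta(((K+1)T)^{-1/3}+T^{-1/2})$. Finally, writing a sparse sample of each iterate to shared memory restores the rate $T^{-1/2}$ without locks.

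## 1 Introduction

Regularized learning problems take the form

$$\min_{x\in\mathcal X}\;F(x):=f(x)+\phi(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is convex, $f$ is accessed through noisy gradients, and $\phi$ is convex and accessed through its proximal operator. Dual averaging [15, 20] solves (1) by applying that operator to a sum of gradients. Iterates are never written back, so sparse gradients give sparse updates. This suits lock-free parallel computation [18, 4], and Joulani et al. [9] used it to obtain linear speed-ups for ASYNCADA under generic convex constraints.

Their guarantees extend to star-convex losses [16, 11, 7], but only if $\phi\equiv0$ [9, Theorems 2, 5 and 6]. The underlying analysis [8] needs the tangents of $f$ alone to lie below $f$ at the solution. Star-convexity of the objective $F$ does not imply this, because $\phi$ may compensate for negative curvature in $f$.

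Two questions follow. First, can the restriction be removed by a better analysis, or by better weights, step-sizes or clocks? Second, if not, how much information about past iterates must an algorithm keep?

To our knowledge, earlier work answers neither. Dual averaging treats $\phi$ exactly, while proximal SGD linearizes its past occurrences, and the exact treatment is usually seen as an advantage [20, 12]. The separations for changing step-sizes in [17, 5] also favor dual averaging. Recent lower bounds for composite problems concern weakened proximal oracles [6] or AdaGrad [2], with convex $f$.

### 1.1 Contributions

We show that the restriction reflects a polynomial gap between methods that keep only gradients and methods that also keep iterates. Table 1 lists the results.

| Methods | Lower bound | Upper bound |
|---|---|---|
| ASYNCADA, any step-sizes ($p=1$) | $1/\log T$ | |
| Span methods, no anchors | $p^{1/6}T^{-1/3}$ | $p^{1/6}T^{-1/3}$ |
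| Span methods, $K$ anchors | $p^{1/6}(K+1)^{-4/3}T^{-1/3}+T^{-1/2}$ | $p^{1/6}((K+1)T)^{-1/3}+T^{-1/2}$ |
| Averaging methods, $K$ anchors ($p=1$) | $((K+1)T)^{-1/3}+T^{-1/2}$ | $((K+1)T)^{-1/3}+T^{-1/2}$ |
| LEAKYADA with sampled iterates | | $T^{-1/2}$ |

Table 1: Worst-case error for star-convex $F$, up to constants and in units of $GR$, when $pT$ is at least a constant and $p\tau_c^2=O(1)$. Section 2 defines the parameters and the classes, which use scalar Euclidean step-sizes. Anchors are stored combinations of iterates. Except in the first row, the lower bounds use noisy gradients in dimension $O(T^2)$.

Section 3 compares proximal SGD with ASYNCADA. Section 4 states the lower bounds, and Section 5 presents LEAKYADA. The theorems are proved in the appendices.

### 1.2 Notation and definitions

Norms are Euclidean, and $c>0$ denotes an absolute constant. For $\lambda\ge0$, let

$$\mathrm{prox}_\lambda(v)=\arg\min_{x\in\mathcal X}\;\lambda\phi(x)+\tfrac12\|x-v\|^2 .$$

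Let $\phi_{\mathcal X}$ equal $\phi$ on $\mathcal X$ and $+\infty$ elsewhere. We call $F$ *star-convex on $\mathcal X$* if it has a minimizer $x^*$ over $\mathcal X$ such that

$$F(x^*+s(x-x^*))\le(1-s)F(x^*)+sF(x)\qquad\text{for all }x\in\mathcal X,\ s\in[0,1].$$

Taking the directional derivative at $x$ towards $x^*$ gives

$$F(x)-F(x^*)\le\langle\nabla f(x)+\nu,\;x-x^*\rangle\qquad\text{for all }\nu\in\partial\phi_{\mathcal X}(x).\tag{2}$$

## 2 Problem setting: star-convex composite optimization

A *$(G,R,p)$-instance* consists of:

- a closed convex set $\mathcal X$ inside the ball of radius $R$ about the origin;
- a differentiable $f$ and a convex $\phi:\mathbb R^d\to\mathbb R$ whose sum is star-convex on $\mathcal X$;
- an unbiased oracle $g(x,\xi)$ for $\nabla f(x)$ such that, for all $x\in\mathcal X$, $\mathbb E\|g(x,\xi)\|^2\le G^2$ and each coordinate is non-zero with probability at most $p$.

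Applying Cauchy–Schwarz to each coordinate gives $\|\nabla f\|\le L:=\sqrt p\,G$ on $\mathcal X$.

In iteration $t=1,\dots,T$, a method picks $x_t$ and receives $g_t=g(x_t,\xi_t)$ for a fresh sample $\xi_t$. The *error* of its output $\bar x$ is $\mathbb EF(\bar x)-F(x^*)$.

**Span methods.** After iteration $s$, a span method may store vectors from the span of $x_1,g_1,\dots,x_s,g_s$. We call them *anchors* and allow at most $K$ in total. The iterates are

$$x_t=\mathrm{prox}_{\lambda_t}(v_t),\qquad\lambda_t\ge0,\quad v_t\in\mathrm{span}\{g_1,\dots,g_{t-1},\text{ anchors stored so far}\}.$$

The output is any point of $\mathcal X$ in the span of all iterates and gradients. These choices may depend on the observations, and even on the instance itself.

With $K=0$, this includes dual averaging with arbitrary weights, clocks and positive scalar step-sizes, as well as optimism or momentum in the dual vector.

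**Averaging methods.** These are the span methods whose anchors and output are convex combinations of iterates, and for which

$$v_t=c_t-\sum_{s<t}w_{t,s}g_s,\qquad w_{t,s}\ge0,\qquad\sum_{s<t}w_{t,s}\le\lambda_t,$$

where the center $c_t$ lies in the convex hull of the origin and the stored anchors.

A serial run of ASYNCADA computes

$$x_t=\arg\min_{x\in\mathcal X}\;\Big\langle\sum_{s<t}g_s,x\Big\rangle+\hat t_t\,\phi(x)+\frac{\eta_t}2\|x\|^2,\qquad\hat t_t\ge t.\tag{3}$$

For scalar $\eta_t>0$, it is an averaging method with $K=0$. Any asynchronous guarantee must cover serial runs, so serial lower bounds suffice.

## 3 Preliminaries: two algorithms in the serial setting

**Proximal SGD.** The usual analysis gives rate $T^{-1/2}$ after a shift of indices. Start at a minimizer $x_1$ of $\phi_{\mathcal X}$ and put $\nu_1=0$. A proximal step satisfies $x_{t+1}=x_t-(g_t+\nu_{t+1})/\eta$ with $\nu_{t+1}\in\partial\phi_{\mathcal X}(x_{t+1})$. Hence

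$$\langle g_t,x_t-x^*\rangle+\langle\nu_{t+1},x_{t+1}-x^*\rangle\le\frac\eta2\big(\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2\big)+\frac{\|g_t\|^2}{2\eta}.$$

Optimality of $x^*$ gives

$$\phi(x^*)-\phi(x)\le f(x)-f(x^*)\le2LR\qquad(x\in\mathcal X),\tag{4}$$

so $\langle\nu_{T+1},x_{T+1}-x^*\rangle\ge-2LR$. Sum over $t$, apply (2), and take $\eta=G\sqrt T/(2R)$. A uniformly random iterate then has error at most $4GR/\sqrt T$.

**ASYNCADA.** Uniform averaging is far slower, even if $f$ is also star-convex.

**Proposition 1.** *Let $T\ge2$, $\mathcal X=[0,1]$ and $\phi(x)=\frac12(1+x)^2$. There is a differentiable $f$, star-convex on $\mathbb R$, such that $|f'|\le3$ and $f+\phi$ is linear on $\mathcal X$, with the following property. With exact gradients and any $\eta_t\ge0$, the iterates (3) satisfy $F(x_t)-F(x^*)\ge1/(4\ln T)$ for all $t\le T$.*

*Proof.* Let $\epsilon=1/(2\ln T)<1$ and $f(x)=-\phi(x)-\epsilon x$ on $[0,1]$. Extend $f$ affinely to the left. Let $f'$ rise linearly to zero on $[1,2]$ and vanish afterwards.

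The point $5$ minimizes $f$, and $f(x)-f(5)\le f'(x)(x-5)$ everywhere. Indeed, on $[0,1]$ the left side is at most $4$ and the right side is at least $4$. For $x<0$ the tangent is the one at $0$, and on $[1,\infty)$ the function is convex. Thus $f$ is star-convex.

Put $m_t=\frac1t\sum_{s<t}(x_s+\epsilon)$. Solving (3) gives $x_t\le m_t$, so $m_{t+1}\le m_t+\epsilon/(t+1)$. Therefore $x_t\le\epsilon\ln t\le\frac12$, while $F(x)=-\epsilon x$ is minimized at $1$. ∎

The example is one-dimensional, so it also covers AdaGrad step-sizes. Hence the condition $\phi\equiv0$ cannot be deleted from Theorems 2, 5 or 6 of [9].

## 4 Lower bounds: algorithms with few anchors

In Proposition 1, old gradients pull the iterate back to where they were evaluated. Discounting them is a natural remedy. Our main result limits what any recombination of gradients can achieve.

**Theorem 1** (Span methods). *Let $K\ge0$, $p\in(0,1]$ and $T\ge1/p$. There is a $(G,R,p)$-instance on a Euclidean ball of dimension $O(T^2)$, with $f+\phi$ convex, on which every span method with $K$ anchors has error at least*

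$$c\,GR\,\max\left\{\frac1{\sqrt T},\;\frac{p^{1/6}}{(K+1)^{4/3}\,T^{1/3}}\right\}.$$

To see the mechanism, take $K=0$, $p=1$ and accuracy $\epsilon$. As in classical chain constructions [13, 3], about $1/\epsilon$ coordinates must be discovered in order. We add a *gate* coordinate on which no gradient is supported. Only the proximal operator can move it, and this forces $\lambda_t\gtrsim1/\epsilon$ at every discovery.

Such a large $\lambda_t$ suppresses the previously discovered coordinate, unless the gradients collected since its discovery have total weight of order $\lambda_t$. Their noise keeps the Euclidean norm of these weights bounded. Each discovery therefore takes about $\lambda_t^2$ iterations, for a total of $\epsilon^{-3}$.

For averaging methods, we obtain the exact dependence on $K$.

**Theorem 2** (Averaging methods). *Let $0\le K<T$. For each bound below there is a $(G,R,1)$-instance on a Euclidean ball of dimension $O(T^2)$, with $\phi$ quadratic, on which every averaging method with $K$ anchors has at least that error:*

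*(i) $c\,GR\max\{T^{-1/2},((K+1)T)^{-1/3}\}$, with $f+\phi$ convex;*

*(ii) $c\,GR\,(K+1)^{-2/3}T^{-1/3}$, with $f+\phi$ affine and $f$ a quadratic whose gradient is $(G/R)$-Lipschitz.*

**Remark 1.** For $p=1$, attaining the rate $T^{-1/2}$ requires $\Omega(T^{1/8})$ anchors for span methods and $\Omega(\sqrt T)$ anchors for averaging methods. By part (ii), smoothness does not improve the exponent for averaging methods without anchors.

## 5 LEAKYADA: Asynchronous Dual Averaging with Forgetting

LEAKYADA has parameters $\mu>0$ and $\beta\in(0,1)$. It tracks the dual state

$$\theta_1=0,\qquad\theta_{t+1}=(1-\beta)\theta_t-\beta(g_t-\mu c_t).\tag{5}$$

**Choosing $c_t$.** There are two variants.

- *Anchored.* Iterations are divided into phases of length $\lceil T/k\rceil$, the last possibly shorter. In the first phase $c_t=0$. In later phases, $c_t$ is the average iterate of the previous phase. Processes synchronize only between phases, so the algorithm is lock-free for $k=1$.
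- *Sampled.* The vector $c_t$ keeps each coordinate of $x_t/p$ independently with probability $p$, and is zero elsewhere. Such reweighting is standard in sparse asynchronous methods [18, 10]. This variant is lock-free and writes each coordinate with probability at most $2p$.

> **Algorithm 1: LEAKYADA.** The shared vector $z$ and the clock start at zero. Each process repeats:
> 1. Read $z$ into $\hat z$ without locking.
> 2. Atomically increment the clock, obtaining $t$.
> 3. Set $\hat\theta_t=-\beta(1-\beta)^{t-1}\hat z$. In the anchored variant, add $\mu\beta\sum_{s<t}(1-\beta)^{t-1-s}c_s$, computed from the anchors.
> 4. Compute $x_t=\mathrm{prox}_{1/\mu}(\hat\theta_t/\mu)$ and obtain $g_t$.
> 5. Let $g'_t=g_t$ (anchored) or $g'_t=g_t-\mu c_t$ (sampled). Atomically add each non-zero coordinate of $(1-\beta)^{-t}g'_t$ to $z$.

A serial run of the anchored variant is an averaging method with at most $k-1$ anchors.

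### 5.1 Analysis of LEAKYADA

We use the asynchrony model of [9].

**Assumption 1.** The randomness drawn in iteration $t$ is independent of the earlier draws and of the reads of iterations $1,\dots,t$. Let $O_t$ be the set of earlier iterations with a write that iteration $t$ misses. Then $|O_t|\le\tau_c$, and each iteration belongs to at most $\tau_c$ such sets, where $\tau_c\ge1$.

Define $\kappa=1+\sqrt p\,\tau_c$ and $S=pT/\kappa$. Given $k$, set

$$\rho=(kS)^{-1/3},\qquad\mu=\rho kL/R,\qquad\beta=1/(\rho T).$$

**Theorem 3.** *Consider a $(G,R,p)$-instance under Assumption 1, with $S\ge1$. Let the output be a uniformly random iterate.*

*(i) The anchored variant with $k=\min\{K+1,\lfloor\sqrt S\rfloor\}$ has error at most*

$$28\,GR\,\max\left\{\sqrt{\frac\kappa T},\;\left(\frac{\sqrt p\,\kappa}{(K+1)T}\right)^{1/3}\right\}.$$

*(ii) The sampled variant with $k=\sqrt S$ has error at most $21\,GR\sqrt{\kappa/T}$.*

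**Remark 2.** The speed-up regime of [9] has $p\tau_c^2=O(1)$, so $\kappa=O(1)$. Both bounds then equal their serial versions up to constants. Part (i) matches Theorem 1 for bounded $K$, including the factor $p^{1/6}$. For $p=1$, it matches Theorem 2(i) for every $K$.

**Remark 3.** The sampled variant escapes Theorem 1 because it feeds back part of every iterate. Thus sparse writes are compatible with the rate $T^{-1/2}$.

## 6 Conclusion, limitations, and future work

For stochastic star-convex composite problems in high dimension, the optimal exponent of gradient-span proximal methods is $1/3$. Among averaging methods, $\Theta(\sqrt T)$ anchors are necessary and sufficient to recover the exponent $1/2$ without sparsity.

These lower bounds concern classes of methods, as they must in view of Section 3. Theorems 1 and 2 do not cover diagonal step-sizes, non-Euclidean regularizers, exact gradients or fixed dimension. LEAKYADA uses an exact clock and is tuned to $T,G,R,p$ and $\tau_c$. For general span methods, the dependence on $K$ remains open: extrapolating between anchors might outperform averaging them.

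## A Proofs for the lower bounds

**A common oracle.** Each instance has a block of variables $u\in\mathbb R^{2T^2}$ and satisfies $\|\nabla f\|\le2$ on $\mathcal X$. The oracle is

$$g_t=\frac{\chi_t}p\big(\nabla f(x_t)+\zeta_te_{I_t}\big).$$

Here $\chi_t$ is Bernoulli$(p)$, $\zeta_t$ is a uniform sign, and $e_{I_t}$ is a uniformly random basis vector of the $u$-block, all independent. The oracle is unbiased, has sparsity $p$, and has second moment at most $5/p$.

Call iteration $t$ *live* if $\chi_t=1$. By a union bound and Markov's inequality, the following event has probability at least $1/2$: the indices $I_1,\dots,I_T$ are distinct, and at most $4pT$ iterations are live. Suboptimality is non-negative, so it suffices to bound it on this event, which we assume throughout.

Both classes of methods are invariant under rescaling of the variables and the objective. We may therefore take $G=\sqrt{5/p}$ and $R\in\{1,3\}$.

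**The $T^{-1/2}$ term.** Let $x=(y,u)$ range over the unit ball, with $y\in\mathbb R$. Take $\phi=0$ and $f=-\epsilon y$, where $\epsilon=1/(4\sqrt{pT})$.

All iterates and anchors lie in the span of the gradients. The output is thus $\sum_{s\text{ live}}w_s\,pg_s$ for some $w$, and its $u$-block has norm $\|w\|\le1$. Hence $y\le\epsilon\sqrt{4pT}=\frac12$, and the suboptimality is at least $\epsilon/2\ge cGR/\sqrt T$.

This proves the first term in Theorems 1 and 2(i).

### A.1 Proof of Theorem 1

We may assume $K<T$, since otherwise the first term dominates.

**The instance.** Set

$$M=2(K+1),\qquad n=\big\lceil(2304\,MpT)^{1/3}\big\rceil,\qquad N=Mn,\qquad\ell=N^{-1/2}.$$

Let $x=(a,y,u)$ with $a\in\mathbb R^M$ and $y\in\mathbb R^{M\times n}$, and let $\mathcal X$ be the ball of radius $3$. The dimension is $O(T^2)$.

Block $i$ consists of the gate $a_i$ and the coordinates $y_{i,1},\dots,y_{i,n}$. Give them the *levels*

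$$A_i=2-\frac{i-1}M,\qquad Y_{i,j}=A_i-\frac1{2M}-\frac{j-1}{2N}.$$

The levels lie in $(1,2]$. Along the order $a_1,y_{1,1},\dots,y_{1,n},a_2,\dots,y_{M,n}$, they decrease by at least $1/(2N)$ at each step. Define

$$Q(x)=\max\Big\{0,\ \max_i\big(A_i-\sqrt M\,a_i\big),\ \max_{i,j}\big(Y_{i,j}-\sqrt N\,y_{i,j}\big)\Big\}.$$

Let $\delta=\ell/(4N)$. Let $\omega$ be the Huber function with $\omega(0)=0$ and $\omega'(s)=2\ell\max\{-1,\min\{1,s/\delta\}\}$. Put

$$f(x)=-\sum_{i,j}\omega(y_{i,j}),\qquad\phi(x)=\frac{Q(x)}N+\sum_{i,j}\omega(y_{i,j}).$$

Then $f$ is differentiable with $\|\nabla f\|\le2$, and both $\phi$ and $F=Q/N$ are convex. The minimum value $0$ is attained at $a_i=A_i/\sqrt M$, $y_{i,j}=Y_{i,j}/\sqrt N$, $u=0$, a point of norm at most $\sqrt8$.

Every point with $y_{M,n}=0$ has $F\ge1/N$. We show that this coordinate is zero in all iterates.

**One proximal step.** The optimality condition for $x=\mathrm{prox}_\lambda(v)$ is $(1+m)x\in v-\lambda\partial\phi(x)$, for some multiplier $m\ge0$. Divide $v$ and $\lambda$ by $1+m$, which keeps $v$ in the permitted span. We obtain

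$$u=v^u,\qquad a_i=v^a_i+\frac{\lambda\sqrt M}N\pi_i,\qquad y_{i,j}+\lambda\omega'(y_{i,j})=v^y_{i,j}+\lambda\ell\,\pi_{i,j}.\tag{6}$$

Each $\pi$ lies in $[0,1]$, and vanishes unless its piece attains the maximum in $Q(x)$. Two facts follow.

**(F1)** *If $v^y_{i,j}\le\lambda\ell$, then $Q(x)$ exceeds the level of every coordinate after $y_{i,j}$.*

If $y_{i,j}>\delta$, then (6) would give $y_{i,j}+2\lambda\ell\le2\lambda\ell$, a contradiction. So $y_{i,j}\le\delta$, and $Q(x)\ge Y_{i,j}-1/(4N)$.

**(F2)** *If $v$ vanishes on an $a$- or $y$-coordinate whose level is below $Q(x)$, then $x$ vanishes there.*

By (6), that coordinate of $x$ is non-negative. Its piece is therefore at most its level, and so is inactive. Its $\pi$ is zero, and (6) forces the coordinate to be zero.

**Order of discovery.** Let $t_{i,j}$ be the first iteration in which $y_{i,j}\ne0$, or $\infty$ if there is none.

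Suppose an $a$- or $y$-coordinate is zero in $x_1,\dots,x_{t-1}$. Then it is zero in all gradients and anchors available at time $t$, and hence in $v_t$. Thus (F1) applies to $y_{i,j}$ at every $t\le t_{i,j}$. By (F2) and induction on $t$,

$$\text{all $a$- and $y$-coordinates after }y_{i,j}\text{ vanish in }x_t\text{ for every }t\le t_{i,j}.\tag{7}$$

Suppose, for a contradiction, that $t_{M,n}\le T$. By (7), all the times $t_{i,j}$ are finite and strictly increasing along the order.

**The cost of a discovery.** Put $t_{0,n}=0$. Call block $i$ *quiet* if no anchor is stored after any iteration in $(t_{i-1,n},t_{i,n}]$. At least $M-K\ge M/2$ blocks are quiet.

Fix a quiet block $i$ and an index $j<n$, and consider (6) at time $t=t_{i,j+1}$. Every available anchor was stored by time $t_{i-1,n}$. By (7), it vanishes on block $i$. It also vanishes on $I_s$ for $s>t_{i-1,n}$, since (6) shows inductively that the $u$-blocks of $x_r$ and $g_r$ are supported on $\{I_1,\dots,I_r\}$.

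At time $t$ we have $v^y_{i,j+1}=0$ and $y_{i,j+1}\ne0$. Hence (F2) gives $Q(x_t)\le Y_{i,j+1}$. This has two consequences.

First, $\sqrt M\,a_i\ge A_i-Y_{i,j+1}\ge1/(2M)$. No gradient has an $a$-component, so $v^a_i=0$. Then (6) gives $\sqrt M\,a_i\le\lambda M/N$, and therefore

$$\lambda\ge\frac N{2M^2}=\frac n{2M}.$$

Second, (F1) gives $v^y_{i,j}>\lambda\ell$. Let $J$ be the set of live iterations in $[t_{i,j},t_{i,j+1})$, and let $w_s$ be the coefficient of $pg_s$ in $v$. Only iterations in $J$ contribute to $v^y_{i,j}$. For $s\in J$, the $I_s$-coordinate of $x_t$ equals $\zeta_sw_s$, so $\sum_{s\in J}w_s^2\le9$. Hence

$$\lambda\ell<v^y_{i,j}\le2\ell\sum_{s\in J}|w_s|\le6\ell\sqrt{|J|}.$$

Together these give $|J|>n^2/(144M^2)$.

**Counting.** The sets $J$ are disjoint, and $n\ge2$. So the number of live iterations exceeds

$$\frac M2\cdot\frac n2\cdot\frac{n^2}{144M^2}=\frac{n^3}{576M}\ge4pT,$$

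a contradiction.

Thus $y_{M,n}$ vanishes in every iterate and gradient, and hence in the output. The suboptimality is at least

$$\frac1N\ge\frac1{27M^{4/3}(pT)^{1/3}}.$$

Since $GR=3\sqrt{5/p}$, the theorem follows. ∎

### A.2 Proof of Theorem 2

Put $k=K+1$. In part (i) we may assume $k^2\le T$, since otherwise the $T^{-1/2}$ term dominates. Set

$$n=\lceil(T/k^2)^{1/3}\rceil\ \text{ in (i)},\qquad n=\lceil(T/k)^{1/3}\rceil\ \text{ in (ii)},\qquad\epsilon=\frac1{16nk}.$$

**The instances.** Let $x=(y,u)$ range over the unit ball, with $y\in\mathbb R$. Take $\phi=y^2/2$ and $f=F-\phi$.

In (ii), let $F=\epsilon(1-y)$. In (i), use the smoothed maximum [14]

$$F(y,u)=\max_{\pi_0\ge0,\ \pi_0+\|\pi\|_1\le1}\Big\{\pi_0\epsilon(1-y)+\tfrac12\langle\pi,u\rangle-\tfrac\epsilon8\big(\pi_0^2+\|\pi\|^2\big)\Big\}.$$

The maximizer is unique, so $F$ is convex and differentiable, with gradient $(-\epsilon\pi_0,\pi/2)$. If $u_i=0$, then $\pi_i=0$. If $\pi_0>0$, moving mass from $\pi_0$ to $\pi_i$ cannot increase the objective, which gives $|u_i|/2\le\epsilon(1-y)+\epsilon/4$. Thus, on $\mathcal X$ in part (i),

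$$\partial_yF\ne0\quad\Longrightarrow\quad\|u\|_\infty\le5\epsilon.\tag{8}$$

In both parts, $\|\nabla f\|\le2$ on $\mathcal X$, the minimum is $F(1,0)=0$, and $F\ge\epsilon/4$ whenever $y\le\frac12$.

**One proximal step.** Let $b_s=y_s-\partial_yF(x_s)\in[y_s,y_s+\epsilon]$. This is minus the $y$-component of $g_s$. With multiplier $m\ge0$, the optimality conditions are

$$(1+m+\lambda)y_t=c^y+\sum_{s<t}w_sb_s,\qquad(1+m)u_t=c^u-\sum_{s<t}w_sg_s^u,$$

where $(c^y,c^u)$ is the center. Divide the center by $1+m$ and the weights by $1+m+\lambda$. With $\eta=(1+m)/(1+m+\lambda)>0$, this gives

$$y_t=\eta c^y+\sum_{s<t}w_sb_s,\qquad\eta u_t=\eta c^u-\sum_{s<t}w_sg^u_s,\qquad\eta+\sum_{s<t}w_s\le1.\tag{9}$$

The center remains in the convex hull of the origin and the anchors.

Let $B_t=\max\{0,b_1,\dots,b_t\}$, with $B_0=0$. Induction on (9) gives $y_t\le B_{t-1}$. It also shows that $u_t$ and $g_t^u$ are supported on $\{I_1,\dots,I_t\}$.

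It suffices to prove $B_T\le\frac12$. Suppose otherwise. For $j=0,\dots,2nk$, let $T_j$ be the first time at which $B_t>4j\epsilon$.

**The cost of a crossing.** Fix $j\ge1$, and write $t=T_j$ and $B=B_{t-1}$. Since $b_t>4j\epsilon\ge B\ge y_t$, we have

$$\partial_yF(x_t)\ne0,\qquad y_t>B-\epsilon,\qquad B>(4j-1)\epsilon.$$

Let $r<t$ be the last iteration after which an anchor was stored, with $r=0$ if there is none. Then $c^y\le B_r\le4j\epsilon$.

Call $j$ *good* if $4j\epsilon\ge B_r+4n\epsilon$. There are at most $k$ values of $r$, and each accounts for at most $n$ indices that are not good. So at least $nk$ indices are good.

For a good $j$, let $J=\{s:\max(r+1,T_{j-1})\le s<t\}$. By (9), $y_t$ is a convex combination of $0$, $c^y$ and the $b_s$. These values are at most $B$, and their mean deficit from $B$ is less than $\epsilon$.

The values $0$, $c^y$ and $b_s$ for $s\le r$ have deficit at least $B-B_r>3n\epsilon$. The values $b_s$ for $s<T_{j-1}$ have deficit more than $3\epsilon$. Therefore

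$$\eta<\frac1{3n},\qquad\sum_{s\in J}w_s>\frac12.$$

On the coordinates $\{I_s:s\in J\}$, the center and all gradients preceding $J$ vanish. In part (i), use (8), (9) and $\|\nabla_uf\|_1\le\frac12$ to get

$$5\epsilon\eta|J|\ge\eta\sum_{s\in J}|u_t^{(I_s)}|\ge\frac12\sum_{s\in J}w_s>\frac14.$$

Hence $|J|>3n/(20\epsilon)>n^2k$.

In part (ii), $\nabla_uf=0$, so $w_s=\eta|u_t^{(I_s)}|$ for $s\in J$. Then $\frac12<\eta\sqrt{|J|}$, and $|J|>n^2$.

**Counting.** The sets $J$ are disjoint. Summing over good indices gives $T>n^3k^2$ in (i) and $T>n^3k$ in (ii). Both contradict the choice of $n$.

The output therefore has $y\le\frac12$ and suboptimality at least $\epsilon/4$. Finally, $\epsilon\ge\frac1{32}(kT)^{-1/3}$ in (i), and $\epsilon\ge\frac1{32}k^{-2/3}T^{-1/3}$ in (ii). ∎

## B Proof for LEAKYADA

The proof views gradient averaging as mirror descent whose mirror map contains $\phi$, a correspondence found in Bach [1]. The anchors act as proximal-point centers [19]. Asynchrony is handled by comparison with an ideal iterate, following [4, 9].

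*Proof of Theorem 3.* In both variants $1\le k\le\sqrt S$. Hence $\mu R\le L$ and $\beta\le\sqrt S/T\le p/\kappa<p$.

Write $\mathbb E_t$ for expectation given the reads up to iteration $t$ and the earlier draws. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

**Moment bounds.** Let $q_t=g_t-\mu c_t$. In both variants, $\|\mathbb E_tc_t\|\le R$ and $\|c_t\|_{L^2}\le R/\sqrt p$. So $\|\mathbb E_tq_t\|\le2L$ and $\|q_t\|_{L^2}\le2G$.

By (5), $-\theta_t$ is a combination of the $q_s$ whose non-negative weights sum to at most $1$ and whose squared weights sum to at most $\beta$. Separating conditional means from martingale differences gives

$$\|\theta_t\|_{L^2}\le2L+2\sqrt\beta\,G\le4L.$$

Let $h_t=q_t+\theta_t$ and $\bar h_t=\mathbb E_th_t$. Then

$$\theta_{t+1}=\theta_t-\beta h_t,\qquad\|h_t\|_{L^2}\le6G,\qquad\|\bar h_t\|_{L^2}\le6L.$$

Write $\hat\theta_t=\theta_t+\beta\Delta_t$. The vector $\Delta_t$ consists of the discounted missed coordinates, so $\|\Delta_t\|\le\sum_{s\in O_t}\|g'_s\|$. Assumption 1 gives $\sum_t\|\Delta_t\|^2\le\tau_c^2\sum_t\|g'_t\|^2$. Hence

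$$\sum_t\|\Delta_t\|_{L^2}\le2\tau_cGT.$$

**The ideal iterates.** Let $\Psi=\phi_{\mathcal X}+\frac\mu2\|\cdot\|^2$. Its conjugate $\Psi^*$ has a $(1/\mu)$-Lipschitz gradient, and $x_t=\nabla\Psi^*(\hat\theta_t)$. Define

$$\tilde x_t=\nabla\Psi^*(\theta_t),\qquad V_t=\Psi(x^*)+\Psi^*(\theta_t)-\langle\theta_t,x^*\rangle\ge0.$$

Smoothness of $\Psi^*$ gives

$$V_{t+1}\le V_t-\beta\langle h_t,\tilde x_t-x^*\rangle+\frac{\beta^2}{2\mu}\|h_t\|^2.$$

By (4), $V_1=\Psi(x^*)-\min\Psi\le2LR+\mu R^2/2\le3LR$. Summing over $t$ yields

$$\mathbb E\sum_t\langle\bar h_t,\tilde x_t-x^*\rangle\le\frac{3LR}\beta+\frac{18\beta G^2T}\mu.\tag{10}$$

**Using star-convexity.** Since $\hat\theta_t-\mu x_t\in\partial\phi_{\mathcal X}(x_t)$, inequality (2) gives

$$F(x_t)-F(x^*)\le\langle\bar h_t,\tilde x_t-x^*\rangle+P_t+C_t,$$

where

$$P_t=\langle\bar h_t,x_t-\tilde x_t\rangle+\beta\langle\Delta_t,x_t-x^*\rangle,\qquad C_t=\mu\langle\mathbb E_tc_t-x_t,\;x_t-x^*\rangle.$$

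We have $\|x_t-\tilde x_t\|\le\beta\|\Delta_t\|/\mu$ and $\|x_t-x^*\|\le2R\le2L/\mu$. Thus

$$\mathbb E\sum_tP_t\le\frac{8\beta L}\mu\sum_t\|\Delta_t\|_{L^2}\le\frac{16\sqrt p\,\tau_c\,\beta G^2T}\mu.\tag{11}$$

In the sampled variant, $C_t=0$. In the anchored variant,

$$C_t\le\frac\mu2\big(\|c_t-x^*\|^2-\|x_t-x^*\|^2\big).$$

By Jensen's inequality, the positive terms of each phase after the first are cancelled by the negative terms of the preceding phase. Therefore $\sum_tC_t\le\frac\mu2\lceil T/k\rceil R^2\le\mu R^2T/k$.

**Combining the terms.** By (10) and (11), the error is at most

$$\frac{3LR}{\beta T}+\frac{18\kappa\beta G^2}\mu+\frac{\mu R^2}k=(3+18+1)\rho LR,$$

where we used $\kappa G^2=L^2T/S$. In the sampled variant the last term is absent and $\rho=S^{-1/2}$, which proves (ii).

In the anchored variant, $\lfloor\sqrt S\rfloor\ge\sqrt S/2$ implies

$$\rho\le2^{1/3}\max\big\{S^{-1/2},((K+1)S)^{-1/3}\big\}.$$

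Substituting $L=\sqrt p\,G$ and $S=pT/\kappa$ proves (i). ∎
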